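\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Density thresholds and condition numbers for nonuniform sampling of bandlimited functions using derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a function bandlimited to the unit ball of $\bbR^d$ be sampled, with its derivatives up to order $k$, on a locally finite set of covering radius $\rho$. Adcock, Gataric and Hansen obtained a frame when $\rho$ is below a bound asymptotic to $(k+1)/\E$. We show that the critical radius lies between $\gamma_d(k+1)$ and $\gamma_d(k+d)$ for all $k$, where $\gamma_d\geq1+c_0d^{-2}$ and $c_0>0$ is absolute. We then estimate the smallest ratio of frame bounds attainable with matrix weights. For fixed $d$, and for every set whose covering radius is at most a fixed fraction $\vartheta<1$ of the critical one, the logarithm of this ratio has the exact order $(\rho-k-1)_+^{3/2}/\sqrt{k+1}$, up to an additive $O(\log(k+2))$. In each dimension, therefore, good conditioning is lost at $\rho\sim k$, strictly before the frame property is lost.

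In addition, for $\rho\leq\theta k$ with $\theta<1/2$, we give weights whose frame bounds tend to $1$ exponentially in $k$, uniformly in $d$.
\end{abstract}

\noindent\textbf{AMS:} 42C15, 94A20, 32U25

\section{Introduction}

A detector that records derivatives of a bandlimited function returns many numbers at each location, so one expects that fewer locations will do. This raises two questions: how large may the holes in the sampling set be, and what does a large hole cost in stability? We study both in several variables. When the number $k$ of derivatives is large, they lead to two different thresholds, and between these the condition number is governed by the size of the largest hole.

Throughout, the spectrum is the Euclidean unit ball, and density is measured by the covering radius
\[
\rho(X)=\sup_{x\in\bbR^d}\inf_{p\in X}|x-p|.
\]
By dilation, the sufficient conditions below apply to every compact spectrum.

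\subsection{Nonuniform sampling of bandlimited functions}

Beurling \cite{Beurling} proved that a separated set with $\rho<\pi/2$ is a set of sampling, and that $\pi/2$ is sharp. Olevskii and Ulanovskii \cite{OU} gave a short proof by restricting the function to a line through a point where it is nearly maximal. Gr\"ochenig \cite{Gro} compensated for clustering by weights and obtained explicit frame bounds. His multivariate density condition was improved in \cite{AGH2}.

\subsection{Derivatives sampling}

In one variable, explicit bounds with derivatives go back to Razafinjatovo \cite{Raz}; see \cite{Selvan} for later work on gap conditions. The density theorem in \cite[Thm.~1.3]{GRS} shows that $\rho<\pi(k+1)/2$ suffices for separated sets, but it does not estimate the frame bounds.

In several variables, necessary conditions were found in \cite{GR}. The closest work to ours, and the best published sufficient condition for the ball that we know of for large $k$, is due to Adcock, Gataric and Hansen \cite[Thm.~3.1]{AGH}. They obtain a weighted frame if $\rho<C(k,d)$. Here $C(k,d)\leq k+1$, and $C(k,d)\sim(k+1)/\E$ for fixed $d$. The dimension-independent part of their condition is asymptotic to about $0.2785(k+1)$. Their estimate for the ratio of the frame bounds is at least $\exp(d+\rho^2)$. They ask for better density bounds and for an analogue of Beurling's sharp theorem.

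\subsection{Main results of the paper}

Theorem \ref{t:main} improves both the density condition and the frame bounds of \cite{AGH}. We use a positive semidefinite matrix as the weight at each point; Remark \ref{r:scalar} shows why scalar weights do not suffice for our estimates.

Part (a) states that the critical covering radius equals $\gamma_d k+O(d)$, with a slope $\gamma_d$ strictly larger than $1$ in every dimension. Part (b) produces a frame at every subcritical radius. In particular $C(k,d)$ can be replaced by $\gamma_d(k+1)$, and $\gamma_d$ is the largest constant for which this holds for all $k$. Part (c) bounds the condition number from below, for every set and all weights. For fixed $d$, and $\rho$ at most a fixed fraction of the critical radius, it matches (b) up to powers of $k+1$ and the constant in the exponent. Part (d) gives asymptotically tight frames, for fixed $d$, when $\rho\leq\theta k$ and $\theta<1$. Theorem \ref{t:free} does the same uniformly in $d$ when $\theta<1/2$.

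We do not find the value of $\gamma_d$ for $d\geq2$, and our lower bound exceeds $1$ only slightly. The strict inequality matters because it separates the two thresholds.

Several ideas are borrowed. Restriction to lines comes from \cite{OU}. Weak limits, and the passage from uniform to $L^2$ estimates, are Beurling's methods \cite{Beurling}. The upper bound in (a) adapts the argument of Waldschmidt and Skoda \cite{Wal,Skoda} on hypersurfaces with prescribed singularities. The Chebyshev--Bessel series that replaces the Taylor series of \cite{AGH} is a chromatic expansion in the sense of Ignjatovi\'c \cite{Ign}. The constant $1/2$ is the one found by Pritsker and Varga \cite{PV} for weighted polynomial approximation on discs.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\cB$ for the closed unit ball of $\bbR^d$, $\|\cdot\|$ for the $L^2$ norm, and $\hat f(\xi)=\int f(x)\E^{-\I x\cdot\xi}\D x$. We always set
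\[
m=k+1,\qquad \Psi(t)=\frac{\max\{t,0\}^{3/2}}{\sqrt m}.
\]
Positive constants $c,C$ depend only on $d$, and $C_\vartheta$ only on $d$ and $\vartheta$.

Let $\rB=\{f\in L^2(\bbR^d):\operatorname{supp}\hat f\subseteq\cB\}$. It lies in the space $\rB^\infty$ of entire functions that are bounded on $\bbR^d$ and satisfy $|F(z)|\leq\|F\|_\infty\E^{|\im z|}$. Vanishing to order $m$ means that all derivatives of order at most $k$ vanish. We fix $\chi\in C_c^\infty(\cB)$ with integral $1$, and put $\phi(x)=\int\chi(\zeta)\E^{\I\zeta\cdot x}\D\zeta$.

A \emph{sampling sequence} is a set $X=\{x_n\}\subset\bbR^d$ with $\rho(X)<\infty$ that has finitely many points in each bounded set. No separation is assumed. Its Euclidean Voronoi cells $V_n$, with ties broken by the index, partition $\bbR^d$. The cells of the points in a unit cube have total measure at most $C(1+\rho(X))^d$. The Plancherel--P\'olya inequality therefore gives
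\begin{equation}\label{PP}
\sum_n|V_n||f(x_n)|^2\leq C(1+\rho(X))^d\|f\|^2,\qquad f\in\rB.
\end{equation}

For a polynomial $P$ of degree at most $j$ and a unit vector $u$,
\begin{equation}\label{Markov}
\max_{\cB}|u\cdot\nabla P|\leq j^2\max_\cB|P|,\qquad \max_\cB|P|\leq C(j+1)^d\|P\|_{L^2(\cB)}.
\end{equation}
The first inequality is Kellogg's \cite{Kellogg}, and the second follows by integrating near a maximum point. We measure the data at a point $p$ by
\[
[F]_p=\sup\{|P(-\I\nabla)F(p)|:\deg P\leq k,\ \max_\cB|P|\leq1\}.
\]

Let $J_j$ be the Bessel functions and $T_j$ the Chebyshev polynomials. Recall that
\begin{equation}\label{JA}
\E^{t(\zeta-1/\zeta)/2}=\sum_{j\in\mathbb Z}J_j(t)\zeta^j,\qquad
\E^{\I ts}=\sum_{j\geq0}\epsilon_j\I^jJ_j(t)T_j(s),
\end{equation}
where $\epsilon_0=1$ and $\epsilon_j=2$ for $j\geq1$. Also $|J_{-j}|=|J_j|$, $|J_j(z)|\leq\E^{|\im z|}$, and $J_j(t)=O(t^j)$ at $0$ for $j\geq0$. Cauchy's estimate gives $|J_j(t)|\leq\E^{t\sinh\eta-j\eta}$ for $t,\eta\geq0$. Let $1\leq L\leq m$ and take $\eta=\sqrt{L/m}$, so that $\sinh\eta\leq\eta+\eta^3/5$. Then
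\begin{equation}\label{Bessel}
|J_j(t)|\leq\exp\Big(-\frac45\Psi(L)-\frac{j-m}{\sqrt m}\Big),\qquad 0\leq t\leq m-L,\quad j\geq m.
\end{equation}
For $p\in\bbR^d$ and real unit vectors $u$, define
\[
\cN_pF(p+tu)=\sum_{j=0}^k\epsilon_j\I^jJ_j(t)\,T_j(-\I u\cdot\nabla)F(p).
\]
This uses only derivatives of order at most $k$ at $p$. It satisfies
\begin{equation}\label{Neumann}
|\cN_pF(p+zu)|\leq2m[F]_p\E^{|\im z|},\qquad (F-\cN_pF)(p+tu)=O(t^m).
\end{equation}
For the second property, compare the coefficients of $t^l$, $l\leq k$, in the second identity of \eqref{JA}, and substitute $-\I u\cdot\nabla$ for $s$ in the resulting polynomial identities.

Finally, we need two facts about plurisubharmonic (psh) functions on $\bbC^d$. First, a sequence of them that is locally uniformly bounded above, and bounded below at one point, has a subsequence converging in $L^1_{\rm loc}$ and almost everywhere to a psh function $\not\equiv-\infty$ \cite[Thm.~3.2.12]{HorC}. Second, by the H\"ormander--Bombieri theorem \cite{Bom}, \cite[\S4.4]{Hor}, for each psh $\varphi\not\equiv-\infty$ there is an entire $G\not\equiv0$ with
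\begin{equation}\label{HB}
\int_{\bbC^d}|G|^2\E^{-\varphi}(1+|z|^2)^{-3d}<\infty.
\end{equation}

\section{Nonuniform sampling with derivatives}

A \emph{weight} at $x_n$ is a positive semidefinite Hermitian form $Q_n(f)$ in the data $(D^\alpha f(x_n))_{|\alpha|_1\leq k}$. We seek weights and constants $A,B>0$ with
\begin{equation}\label{frame}
A\|f\|^2\leq\sum_nQ_n(f)\leq B\|f\|^2,\qquad f\in\rB.
\end{equation}
The \emph{condition number} $\kappa_k(X)\in[1,\infty]$ is the infimum of $B/A$ over all such choices. Two explicit choices of weights will be used:
\begin{align}
Q_n(f)&=|V_n|\sum_l|P_l(-\I\nabla)f(x_n)|^2,\label{w1}\\
Q_n(f)&=\int_{V_n}|\cN_{x_n}f(x)|^2\D x.\label{w2}
\end{align}
Here $\{P_l\}$ is an orthonormal basis in $L^2(\cB)$ of the polynomials of degree at most $k$. It has at most $m^d$ elements.

The \emph{critical radius} $R(k,d)$ is the infimum of $\rho(X)$ over sampling sequences on which some nonzero $f\in\rB$ vanishes to order $m$. No condition of the form $\rho(X)<r$ with $r>R(k,d)$ can imply \eqref{frame}. Put
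\[
\gamma_d=\inf_{k\geq0}\frac{R(k,d)}{k+1}.
\]

\subsection{The multivariate case}

\begin{theorem}\label{t:main}
Let $d\geq1$, $k\geq0$ and $m=k+1$, and let $X\subset\bbR^d$ be a sampling sequence with covering radius $\rho$.
\begin{enumerate}
\item[(a)] With an absolute constant $c_0>0$,
\[
\gamma_d(k+1)\leq R(k,d)\leq\gamma_d(k+d),\qquad 1+\frac{c_0}{d^2}\leq\gamma_d\leq\frac\pi2.
\]
\item[(b)] If $\rho\leq\vartheta R(k,d)$ with $0<\vartheta<1$, then the weights \eqref{w1} satisfy \eqref{frame} with
\[
A=C_\vartheta^{-1}m^{-2d-2}\exp\big(-C_\vartheta\Psi(\rho-m)\big),\qquad B=Cm^{4d}.
\]
\item[(c)] For any weights satisfying \eqref{frame},
\[
B/A\geq c\,m^{-5d}\exp\big(\tfrac58\Psi(\min\{\rho-m,m\})\big).
\]
\item[(d)] If $\rho\leq k$ and $\varepsilon=Cm^{2d}\exp(-\frac45\Psi(m-\rho))<1$, then the weights \eqref{w2} satisfy \eqref{frame} with $A=(1-\varepsilon)^2$ and $B=(1+\varepsilon)^2$.
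\end{enumerate}
\end{theorem}

The proof occupies \S\S\ref{s:a}--\ref{s:cd}. We first relate the statement to \cite{AGH} and discuss two asymptotic regimes.

\begin{remark}\upshape
In \cite{AGH} the spectrum is a compact set $\Omega\subseteq m_\Omega\cB$, and $\delta$ is the covering radius in a norm with $|x|\leq b|x|_*$. After dilation, $\rho\leq m_\Omega b\delta$. Thus (a) and (b) give a frame for the $\Omega$-bandlimited functions whenever
\[
\delta<\frac{\gamma_d(k+1)}{m_\Omega b}.
\]
For fixed $k$ and $d$, the form \eqref{w1} is comparable to $|V_n|\sum_\alpha|D^\alpha f(x_n)|^2$. If $X$ is separated, it is also comparable to the form used in \cite{AGH}. The statements about necessity concern the ball only.
\end{remark}

\subsubsection{Fixed dimension and many derivatives}

Since $\gamma_d>1$, part (b) applies for large $k$ whenever $\rho\leq(1+o(1))k$. Parts (b)--(d) then give the following at once.

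\begin{corollary}
Fix $d$. Let $X_k\subset\bbR^d$ be any sampling sequences, and write $\rho_k=\rho(X_k)$ and $\kappa_k=\kappa_k(X_k)$. As $k\to\infty$:
\begin{enumerate}
\item[(i)] $\kappa_k=\E^{o(k)}$ if and only if $\limsup\rho_k/k\leq1$;
\item[(ii)] $\kappa_k\leq k^{O(1)}$ if and only if $\rho_k\leq k+O(k^{1/3}\log^{2/3}k)$;
\item[(iii)] $\kappa_k\to1$ if $\rho_k\leq k-Ck^{1/3}\log^{2/3}k$, with $C$ sufficiently large.
\end{enumerate}
\end{corollary}

\subsubsection{Bounds independent of the dimension}

Part (d) is informative only when $k$ is large compared with $d$. On half of its range, the dimension can be removed altogether.

\begin{theorem}\label{t:free}
Let $d\geq1$, and let $X\subset\bbR^d$ be a sampling sequence with $\rho=\rho(X)\leq(k-1)/2$. Let $P$ be the polynomial of degree at most $k$ that minimizes the $L^2$ norm of $1-P(w)\E^w$ on the circle $|w|=\rho+\frac12$. For $x\in V_n$, put $\tilde f(x)=\big(P(h\cdot\nabla)f\big)(x_n)$ with $h=x_n-x$. Then
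\[
\|f-\tilde f\|\leq\varepsilon\|f\|\quad(f\in\rB),\qquad \varepsilon=4(k+1)\exp\Big(-\frac{4(k-2\rho)^{3/2}}{5\sqrt{k+1}}\Big).
\]
If $\varepsilon<1$, the weights $Q_n(f)=\int_{V_n}|\tilde f|^2$ satisfy \eqref{frame} with $A=(1-\varepsilon)^2$ and $B=(1+\varepsilon)^2$.
\end{theorem}

This is proved in \S\ref{s:free}. For large $k$ it allows larger holes than \cite[Thm.~3.1]{AGH} does in any dimension.

\subsubsection{Proof of Theorem \ref{t:main}(a)}\label{s:a}

We begin with an observation. Suppose that an entire function $G\not\equiv0$ is bounded by $\E^{N|\im z|}$ times a polynomial in $|z|$, and vanishes to order $m$ on a set $Z\subseteq\bbR^d$. Then
\begin{equation}\label{null}
R(k,d)\leq N\rho(Z).
\end{equation}
Indeed, by the Paley--Wiener theorem, $G(x)\phi(\eta x)$ is an $L^2$ function with spectrum in $(N+\eta)\cB$. Dilate it, replace $Z$ by a maximal $\eta$-separated subset, and let $\eta\to0$.

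We need two lemmas. The first is a Phragm\'en--Lindel\"of estimate of a classical kind.

\begin{lemma}\label{l:slit}
Let $g$ be entire on $\bbC$, with $|g(z)|\leq\E^{|\im z|}$, and let it vanish to order $m$ at $0$. For $a>0$, let $U_a=\bbC\setminus\{t\in\bbR:|t|\geq a\}$ and $s=\sqrt{1-z^2/a^2}$ with $\re s>0$. Then
\begin{equation}\label{slit}
|g(z)|\leq\E^{a\re s}\Big|\frac{1-s}{1+s}\Big|^{m/2},\qquad z\in U_a.
\end{equation}
If $|g|\leq\mu\leq1$ on an interval $I\subset[a,\infty)$, the right side may be multiplied by $\mu^\omega$, where $\omega$ is the harmonic measure of $I$ in $U_a$ at $z$. Moreover,
\begin{equation}\label{gap}
|g(t)|\leq\exp\Big(-\frac m3\big(1-t^2/m^2\big)^{3/2}\Big),\qquad0\leq t\leq m.
\end{equation}
\end{lemma}

\begin{proof}
Writing $z=a\sin w$ with $|\re w|<\pi/2$, we see that $a\re s=a\re\cos w\geq|\im z|$. Hence
\[
H(z)=g(z)\E^{-as}\big(a(1+s)/z\big)^m
\]
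is bounded and holomorphic in $U_a$. On the slits $s$ is imaginary and $a|1+s|=|z|$, so $|H|=|g|\leq1$ there. The maximum principle gives $|H|\leq1$, and the two-constants theorem gives $|H(z)|\leq\mu^\omega$. Since $z^2=a^2(1-s^2)$, these are the first two claims. For \eqref{gap}, take $a=m$ and use $\operatorname{artanh}s\geq s+s^3/3$.
\end{proof}

\begin{lemma}\label{l:psh}
Let $v\not\equiv-\infty$ be psh, with $v(z)\leq|\im z|$. Suppose that $v(z)\leq\log|z-p|+O(1)$ almost everywhere near each point $p$ of a set $Z\subseteq\bbR^d$. Then $R(k,d)\leq(k+d)\rho(Z)$ for every $k\geq0$.
\end{lemma}

\begin{proof}
Let $N=k+d$, and take $G$ from \eqref{HB} with $\varphi=2Nv$. The mean value inequality on unit balls shows that $G(z)=O\big((1+|z|)^{3d}\E^{N|\im z|}\big)$. Near $p\in Z$, the function $|G|^2|z-p|^{-2N}$ is integrable. If $G$ has exact order $j$ at $p$, this forces $2j-2N>-2d$, that is, $j\geq k+1$. Now apply \eqref{null}.
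\end{proof}

\begin{proof}[Proof of (a)]
The inequality $\gamma_d(k+1)\leq R(k,d)$ holds by definition. Taking $G=\cos z_1$ and $k=0$ in \eqref{null} gives $\gamma_d\leq\pi/2$.

Let $\theta>\gamma_d$. For some $m'$ there is $f\in\rB$, with $\|f\|_\infty=1$, vanishing to order $m'$ on a set of covering radius at most $\theta m'$. Lemma \ref{l:psh}, applied to $v(z)=\frac1{m'}\log|f(m'z)|$, gives $R(k,d)\leq\theta(k+d)$ for all $k$. Hence $R(k,d)\leq\gamma_d(k+d)$.

Next we show that, for a small absolute constant $\alpha\in(0,1)$,
\begin{equation}\label{edge}
R(k,d)\geq m+\alpha m^{1/3},\qquad m\geq216.
\end{equation}
Let a nonzero $f\in\rB$ vanish to order $m$ on $X$. As $f$ tends to zero at infinity, we may assume $f(x_*)=\|f\|_\infty=1$ for some $x_*$. Let $p\in X$ be nearest to $x_*$, write $x_*=p+ru$ with $r>0$ and $|u|=1$, and set $g(z)=f(p+zu)$. By \eqref{gap}, $r\geq m$. Suppose that $r\leq m+\alpha m^{1/3}$.

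Take $a=m$ in \eqref{slit}. On the disc $|z-m|\leq3m^{1/3}$ we have $|s|\leq3m^{-1/3}\leq\frac12$, and so $\log|g|\leq m|s-\operatorname{artanh}s|\leq m|s|^3\leq27$. By Cauchy's estimate, $|g''(t)|\leq C_1m^{-2/3}$ for $|t-m|\leq m^{1/3}$, with $C_1$ absolute. On the real line, $\re g$ has its maximum at $r$. At $t=m-\alpha m^{1/3}$, Taylor's formula and \eqref{gap} therefore give
\[
1-2C_1\alpha^2\leq\re g(t)\leq\exp(-\alpha^{3/2}/3).
\]
This is false for small $\alpha$. Since $r\leq\rho(X)$, \eqref{edge} follows.

Finally, take $m=\lceil(6d/\alpha)^3\rceil$. Then
\[
\gamma_d\geq\frac{R(k,d)}{k+d}\geq\frac{m+6d}{m+d}\geq1+\frac{c_0}{d^2}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{t:main}(b)}

Estimate \eqref{gap} says nothing about points at distance more than $m$ from every sample. To reach such a point, we follow the ray from a suitable sample through it. Shortly afterwards the ray comes within distance $m$ of another sample, and the smallness found there can be propagated back. The sample is selected by the following standard property of Delaunay cells.

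\begin{lemma}\label{l:simplex}
For a sampling sequence $Y$ and $x\in\bbR^d$, there are $p_0,\dots,p_d\in Y$ and $\lambda_j\geq0$ with
\[
\sum\lambda_j=1,\qquad\sum\lambda_jp_j=x,\qquad\sum\lambda_j|p_j-x|^2\leq\rho(Y)^2.
\]
\end{lemma}

\begin{proof}
Take $x=0$. The function $\psi(y)=\min_{p\in Y}(|p|^2-2p\cdot y)$ is at most $\rho(Y)^2-|y|^2$, so it attains its maximum at some $y_*$. Near $y_*$ it is a minimum of finitely many affine functions. Hence $0$ lies in the convex hull of the points $p$ that attain the minimum at $y_*$. By Carath\'eodory's theorem, $d+1$ of them suffice, and then $\sum\lambda_j|p_j|^2=\psi(y_*)\leq\rho(Y)^2$.
\end{proof}

\begin{lemma}\label{l:near}
There are $\beta_0,K>0$, depending only on $d$, with the following property. If $(6/m)^{2/3}\leq\beta\leq\beta_0$ and $Y$ is a sampling sequence with $\rho(Y)^2\leq(1+\beta)m^2$, then
\[
\|F\|_\infty\leq2m\exp(Km\beta^{3/2})\sup_{p\in Y}[F]_p,\qquad F\in\rB^\infty.
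\]
\end{lemma}

\begin{proof}
Set
\[
\ell=\frac1{d+1},\qquad\Lambda=\frac{360}\ell\Big(\frac2\ell\Big)^{3/2},\qquad\beta_0=\frac\ell{4\Lambda},\qquad K=\frac13\Big(\frac{\ell\Lambda}2\Big)^{3/2},
\]
and let $T=\Lambda\beta$ and $M=Km\beta^{3/2}=\frac m3(\ell T/2)^{3/2}$. Note that $M\geq2$ and $8\beta/\ell\leq T\leq\ell/4$. Suppose, for a contradiction, that $\|F\|_\infty=1$ and $2m[F]_p\leq\E^{-M}$ for all $p\in Y$.

By \eqref{Neumann}, Lemma \ref{l:slit} applies to $g_{p,u}(z)=\frac12(F-\cN_pF)(p+zu)$ for each $p\in Y$ and each unit vector $u$. Thus
\begin{equation}\label{small}
|F(x)|\leq\E^{-M}+2\exp\Big(-\frac m3\big(1-|x-p|^2/m^2\big)^{3/2}\Big),\qquad|x-p|\leq m.
\end{equation}
Choose $x_*$ with $|F(x_*)|\geq\frac34$. Since $m\beta^{3/2}\geq6$ and $3\E^{-2}<\frac34$, \eqref{small} implies $|x_*-p|^2\geq(1-\beta)m^2$ for all $p\in Y$.

\emph{Step 1: the ray.} Apply Lemma \ref{l:simplex} at $x_*$, numbering the points so that $\lambda_0\geq\ell$. The numbers $y_j=|x_*-p_j|^2/m^2-1$ satisfy $y_j\geq-\beta$ and $\sum\lambda_jy_j\leq\beta$. Hence $y_0\leq2\beta/\ell$, and
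\[
r:=|x_*-p_0|\leq m(1+\beta/\ell).
\]
Let $x(t)=x_*+t(x_*-p_0)$ for $T\leq t\leq4T$. Because $x_*$ is the barycentre,
\[
\sum_j\lambda_j|x(t)-p_j|^2=\sum_j\lambda_j|x_*-p_j|^2+t^2r^2.
\]
Subtracting the term $j=0$, and using $8\beta/\ell\leq t\leq\ell$, we obtain
\begin{align*}
\sum_{j\geq1}\lambda_j\Big(\frac{|x(t)-p_j|^2}{m^2}-1\Big)
&\leq\beta+t^2(1+y_0)-\lambda_0\big((1+t)^2(1+y_0)-1\big)\\
&\leq2\beta+(t^2-2\ell t)(1+y_0)\leq2\beta-\tfrac34\ell t\leq-\tfrac12\ell T.
\end{align*}
So for each such $t$ some $p_j$ satisfies $1-|x(t)-p_j|^2/m^2\geq\ell T/2$, and \eqref{small} gives $|F(x(t))|\leq3\E^{-M}$. For $g=g_{p_0,u}$ with $u=(x_*-p_0)/r$, it follows that
\[
|g(r)|\geq\tfrac14,\qquad|g|\leq2\E^{-M}\ \text{ on }I=[(1+T)r,(1+4T)r].
\]

\emph{Step 2: propagation.} Take $a=(1+\beta)r$. The map $z\mapsto\sqrt{(a-z)/(a+z)}$ sends $U_a$ conformally onto the right half-plane. It sends $r$ to a point $w_0>0$ with $\beta/3\leq w_0^2\leq T$. The two sides of the boundary point $(1+t)r$ go to $\pm\I\sqrt{(t-\beta)/(2+t+\beta)}$. Thus the image of $I$ contains the points $\pm\I y$ with $\sqrt{T/2}\leq y\leq\sqrt T$, and the harmonic measure of $I$ at $r$ satisfies
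\[
\omega\geq\frac2\pi\int_{\sqrt{T/2}}^{\sqrt T}\frac{w_0\D y}{w_0^2+y^2}\geq\frac{1-2^{-1/2}}{\pi}\sqrt{\frac\beta{3T}}\geq\frac1{20\sqrt\Lambda}.
\]
By the choice of $\Lambda$, $M\omega\geq6m\beta^{3/2}/\ell$. At $z=r$ we have $0<s\leq\sqrt{2\beta}$, and also $a-m\leq3m\beta/\ell$. Lemma \ref{l:slit} now gives
\[
\log\tfrac14\leq(a-m)s+\log2-M\omega\leq\log2-m\beta^{3/2}/\ell.
\]
This contradicts $m\beta^{3/2}\geq6$.
\end{proof}

For larger radii a cruder estimate is enough.

\begin{lemma}\label{l:far}
For $0<\vartheta<1$ there is $C_\vartheta$ such that, for all $k\geq0$ and all sampling sequences $Y$ with $\rho(Y)\leq\vartheta R(k,d)$,
\[
\|F\|_\infty\leq\exp(C_\vartheta m)\sup_{p\in Y}[F]_p,\qquad F\in\rB^\infty.
\]
\end{lemma}

\begin{proof}
Otherwise there are $m_\nu=k_\nu+1$, sequences $Y_\nu$ with $\rho(Y_\nu)\leq\vartheta R(k_\nu,d)$, and $F_\nu\in\rB^\infty$ with $\|F_\nu\|_\infty=1$ and $[F_\nu]_p\leq\E^{-\nu m_\nu}$ on $Y_\nu$. After translation, $|F_\nu(0)|\geq\frac12$.

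Suppose first that $k_\nu=k$ along a subsequence. Montel's theorem gives a nonzero limit $F\in\rB^\infty$. For each $x\in\bbR^d$, the points of $Y_\nu$ nearest to $x$ accumulate at a point within $\vartheta R(k,d)$ of $x$, and $F$ vanishes to order $m$ there. By \eqref{null}, $R(k,d)\leq\vartheta R(k,d)$, which is impossible by (a).

We may therefore assume $m_\nu\to\infty$. By (a), there is $\theta<\gamma_d$ with $\rho(Y_\nu)\leq\theta m_\nu$ for large $\nu$. Along a subsequence, the functions $v_\nu(z)=m_\nu^{-1}\log|F_\nu(m_\nu z)|$ converge almost everywhere to a psh function $v\not\equiv-\infty$, and $v\leq|\im z|$.

Given $x\in\bbR^d$, choose $p_\nu\in m_\nu^{-1}Y_\nu$ within $\theta$ of $x$, and let $p$ be a limit point of $(p_\nu)$. On the complex ball $|w|\leq1$, the function $F_\nu(m_\nu(p_\nu+w))$ is bounded by $\E^{m_\nu}$. Its Taylor polynomial of degree $k_\nu$ is bounded by $\E^{(1-\nu)m_\nu}$, because $\sum_{j\leq k_\nu}(\I m_\nu w\cdot\xi)^j/j!$ is bounded by $\E^{m_\nu}$ for $\xi\in\cB$. The Schwarz lemma, applied to the difference, gives
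\[
|F_\nu(m_\nu(p_\nu+w))|\leq\E^{(1-\nu)m_\nu}+2(\E|w|)^{m_\nu}.
\]
Hence $v(z)\leq1+\log|z-p|$ almost everywhere near $p$. The points $p$ so obtained form a set of covering radius at most $\theta$. Lemma \ref{l:psh} gives $R(k,d)\leq\theta(k+d)$ for all $k$, so $\gamma_d\leq\theta$, a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Note that $\rho\leq2m$. By \eqref{Markov}, $\|P_l(-\I\nabla)f\|\leq Cm^d\|f\|$. Applying \eqref{PP} and summing over $l$ gives the value of $B$.

For the lower bound, we first claim that $\rho(Y)\leq\vartheta R(k,d)$ implies
\begin{equation}\label{sup}
\|F\|_\infty\leq C_\vartheta m\exp\big(C_\vartheta\Psi(\rho(Y)-m)\big)\sup_{p\in Y}[F]_p,\qquad F\in\rB^\infty.
\end{equation}
Indeed, $\beta=\max\{(6/m)^{2/3},\rho(Y)^2/m^2-1\}$ satisfies $m\beta^{3/2}\leq6+6\Psi(\rho(Y)-m)$. If $\beta\leq\beta_0$, use Lemma \ref{l:near}. Otherwise $m\leq\beta_0^{-3/2}m\beta^{3/2}$, and we use Lemma \ref{l:far}.

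Now fix $f\in\rB$ and set $q=[f]_{x_n}^2$ on $V_n$. By the Cauchy--Schwarz inequality, $\int q\leq|\cB|\sum_nQ_n(f)$. Put $\tau=(1-\vartheta)/12$ and $\eta=\tau/m^2$. For each $p\in X$, choose a point of $p+\tau\cB$ at which $q$ does not exceed its mean over that ball. Let $p'\in X$ be the centre of the cell containing this point. Then
\begin{equation}\label{mean}
|p'-p|\leq2\tau,\qquad[f]_{p'}^2\leq C_\vartheta\int_{p'+3\tau\cB}q.
\end{equation}
The sampling sequence $Y=\{(1+\eta)p':p\in X\}$ satisfies
\[
\rho(Y)\leq(1+\eta)(\rho+2\tau)\leq\rho+6\tau\leq\tfrac{1+\vartheta}2R(k,d).
\]

For $y\in\bbR^d$, define $F\in\rB^\infty$ by $F((1+\eta)x)=f(x)\phi(\eta(x-y))$. If $\deg P\leq k$ and $|P|\leq1$ on $\cB$, then $P(-\I\nabla)F((1+\eta)p')=\tilde P(-\I\nabla)f(p')$, where
\[
\tilde P(\xi)=\int P\Big(\frac{\xi+\eta\zeta}{1+\eta}\Big)\chi(\zeta)\E^{\I\eta\zeta\cdot(p'-y)}\D\zeta
\]
is again a polynomial of degree at most $k$. For $\xi,\zeta\in\cB$, all $\zeta$-derivatives of the first factor are bounded by $1$, by \eqref{Markov} and $\eta k^2\leq1$. Integration by parts gives
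\[
[F]_{(1+\eta)p'}\leq C(1+\eta|p'-y|)^{-d}[f]_{p'}.
\]
Apply \eqref{sup} with $(1+\vartheta)/2$ in place of $\vartheta$, and then \eqref{mean}. Since $|f(y)|\leq\|F\|_\infty$, we get
\[
|f(y)|^2\leq C_\vartheta m^2\E^{C_\vartheta\Psi(\rho-m)}\int\frac{q(x)\D x}{(1+\eta|x-y|)^{2d}}.
\]
Integration in $y$ contributes a factor $C\eta^{-d}\leq C_\vartheta m^{2d}$, which gives the value of $A$.
\end{proof}

The only ineffective constant is that of Lemma \ref{l:far}. It is not needed when $k$ is large and $\rho/m$ is below, or sufficiently close to, $1$.

\subsubsection{Proof of Theorem \ref{t:main}(c) and (d)}\label{s:cd}

For (c) we place in the largest hole a function that the data can hardly detect.

\begin{lemma}\label{l:packet}
For $1\leq\Delta\leq m$ there is $f\in\rB$ with $\|f\|^2\geq cm^{-d/2}$ and
\[
[f]_x\leq C(1+|x|/m)^{-d}\exp\big(-\tfrac5{16}\Psi(\Delta)\big),\qquad|x|\geq k+\Delta.
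\]
\end{lemma}

\begin{proof}
Let $\eta=\frac12\sqrt{\Delta/m}$ and $N=\lceil\frac32\eta m\rceil\leq m$, and define $\hat f(\xi)=(1-|\xi|^2)^{N+d-1/2}$ on $\cB$. Integrating over $|\xi|\leq1/(2\sqrt m)$ gives the bound on $\|f\|$.

Let $x=ru$ with $|u|=1$, $r=k+\Delta+t$ and $t\geq0$. Let $\deg P\leq k$ and $|P|\leq1$ on $\cB$. Substitute $\xi=\xi'+(a\cos\varphi)u$, where $\xi'\perp u$ and $a=\sqrt{1-|\xi'|^2}$. Then $(2\pi)^dP(-\I\nabla)f(x)$ is the integral over $|\xi'|\leq1$ of
\[
\int_0^\pi(a\sin\varphi)^{2N+2d}\,p(\varphi)\,\E^{\I ra\cos\varphi}\D\varphi.
\]
(For $d=1$ there is no outer integral and $a=1$.) Here $p$ is a trigonometric polynomial of degree at most $k$, bounded by $1$ on $\bbR$, so $|p(z)|\leq\E^{k|\im z|}$.

Move the path to $z=\varphi-\I\eta\sin\varphi$, and write $S=\sin\varphi$ and $b=aS$. On the new path, $|\sin z|\leq S\cosh\eta\leq S\E^{\eta^2/2}$ and $\im\cos z\geq\eta S^2$. The modulus of the integrand is therefore at most
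\[
b^{2N+2d}\exp\big((N+d)\eta^2+\eta S(k-rb)\big).
\]
Since $0\leq b\leq S\leq1$,
\[
S(k-rb)\leq k(1-b)-(\Delta+t)b^2\leq3m(1-b)-\Delta-tb^2.
\]
Also $b^{2N}\leq\E^{-3\eta m(1-b)}$. This leaves the bound
\[
Cb^{2d}\E^{-\eta tb^2}\exp\big(\tfrac32m\eta^3-\eta\Delta\big)\leq C(1+\eta t)^{-d}\exp\big(-\tfrac5{16}\Psi(\Delta)\big).
\]
Finally $1+r/m\leq3(1+\eta t)$, because $\eta\geq1/(2m)$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\Delta=\min\{\rho-m,m\}$. As $B/A\geq1$, we may assume $\Delta\geq1$. After translation, $|x_n|\geq\rho-1\geq k+\Delta$ for all $n$.

Let $E_x$ be the space of $v\in\rB$ with $\hat v(\xi)=\E^{-\I x\cdot\xi}P(\xi)$ on $\cB$ and $\deg P\leq k$. Each weight is a finite sum $Q_n(f)=\sum_l|\langle f,v_{n,l}\rangle|^2$ with $v_{n,l}\in E_{x_n}$. By \eqref{Markov},
\[
|\langle f,v\rangle|\leq Cm^d\|v\|[f]_x,\qquad v\in E_x.
\]

Partition $\bbR^d$ into cubes of diameter $1$, and let $W$ be one of them, with centre $p$. For $x\in W$ we have $|\E^{-\I x\cdot\xi}-\E^{-\I p\cdot\xi}|\leq\frac12$ on $\cB$. Hence the projection of any $v\in E_x$ onto $E_p$ has squared norm at least $\frac34\|v\|^2$. Summing the upper frame inequality over an orthonormal basis $\{e_i\}$ of $E_p$ gives
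\[
\sum_{x_n\in W}\sum_l\|v_{n,l}\|^2\leq\frac43\sum_i\sum_nQ_n(e_i)\leq\frac43Bm^d.
\]
For the function of Lemma \ref{l:packet} we conclude that
\[
cAm^{-d/2}\leq\sum_nQ_n(f)\leq CBm^{3d}\sum_W\max_{x_n\in W}[f]_{x_n}^2\leq CBm^{4d}\exp\big(-\tfrac58\Psi(\Delta)\big),
\]
where the sum runs over the cubes that meet $X$.
\end{proof}

\begin{proof}[Proof of (d)]
Let $\tilde f=\cN_{x_n}f$ on $V_n$, so that $\sum_nQ_n(f)=\|\tilde f\|^2$. It suffices to show $\|f-\tilde f\|\leq\varepsilon\|f\|$.

For $u\in\cB$, put $f_{j,u}=T_j(-\I u\cdot\nabla)f$. Then $f_{j,u}\in\rB$ and $\|f_{j,u}\|\leq\|f\|$. Also $f_{j,u}(x_n)$ is a polynomial of degree at most $j$ in $u$. By \eqref{Markov} and \eqref{PP},
\[
\sum_n|V_n|\max_{u\in\cB}|f_{j,u}(x_n)|^2\leq C(j+1)^{2d}\int_\cB\sum_n|V_n||f_{j,u}(x_n)|^2\D u\leq C(j+1)^{2d}m^d\|f\|^2.
\]
At a point $x_n+tu\in V_n$ with $|u|=1$ and $0\leq t\leq\rho$, Fourier inversion and \eqref{JA} show that $f-\tilde f$ equals $2\sum_{j\geq m}\I^jJ_j(t)f_{j,u}(x_n)$. Minkowski's inequality and \eqref{Bessel}, with $L=m-\rho$, give
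\[
\|f-\tilde f\|\leq Cm^{d/2}\E^{-\frac45\Psi(L)}\sum_{j\geq m}(j+1)^d\E^{-(j-m)/\sqrt m}\,\|f\|\leq Cm^{2d}\E^{-\frac45\Psi(L)}\|f\|.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{t:free}}\label{s:free}

\begin{proof}
Write $1-P(w)\E^w=\sum_{j\geq0}a_jw^j$. By Fourier inversion, for $x\in V_n$ and $h=x_n-x$,
\[
f(x)-\tilde f(x)=\sum_ja_j\big((h\cdot\nabla)^jf\big)(x).
\]
The derivative in the $j$th term is at most $\rho^j|\nabla^jf(x)|$ in modulus, where $|\nabla^jf|$ is the Euclidean norm of the tensor of all derivatives of order $j$. Moreover $\int|\nabla^jf|^2=(2\pi)^{-d}\int|\xi|^{2j}|\hat f|^2\leq\|f\|^2$. Put $r=\rho+\frac12$, so that $1-\rho^2/r^2\geq1/(2r)\geq1/m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lsq}
\|f-\tilde f\|\leq\sum_j|a_j|\rho^j\,\|f\|\leq\sqrt m\,\sigma\|f\|,\qquad\sigma^2=\sum_j|a_j|^2r^{2j}.
\end{equation}

It remains to bound the least-squares error $\sigma$. We work in $L^2$ of the unit circle with normalized measure, and write $H^2$ for the Hardy space. The function $b(\zeta)=\E^{r(\zeta-1/\zeta)}$ is unimodular, with Fourier coefficients $J_j(2r)$. By \eqref{Bessel} with $L=k-2\rho=m-2r$,
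\[
q:=\sum_{j\leq-m}|J_j(2r)|\leq2\sqrt m\,\E^{-\frac45\Psi(L)}.
\]
We claim that $\sigma\leq2q$. Since $\sigma\leq1$, we may assume $q<\frac12$.

Let $U=(H^2)^\perp$ and $U'=b\zeta^mH^2$. For $v'\in U'$, the part of $v'$ with nonpositive frequencies has norm at most $q\|v'\|$. So, for $v\in U$,
\[
|\langle1,v+v'\rangle|\leq q\|v'\|,\qquad\|v+v'\|\geq\sqrt{1-q^2}\,\|v'\|.
\]
Hence the projection $G$ of $1$ onto $(U+U')^\perp$ satisfies $\|1-G\|\leq2q$. Now $G\in H^2$, and $\bar bG$ has no frequency above $k$. The function $\E^{-r\zeta}G=\E^{-r/\zeta}\bar bG$ thus has frequencies only in $\{0,\dots,k\}$. In other words, $G(\zeta)=\tilde P(r\zeta)\E^{r\zeta}$ for a polynomial $\tilde P$ of degree at most $k$. The minimality of $P$ proves the claim.

With \eqref{lsq} this gives $\|f-\tilde f\|\leq\varepsilon\|f\|$. The frame bounds follow from $\sum_nQ_n(f)=\|\tilde f\|^2$.
\end{proof}

\subsection{The univariate case}

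A subset of $\bbR$ with $\rho<\pi m/2$ has a separated subset with the same property, and this is a set of sampling with derivatives by \cite[Thm.~1.3]{GRS}. Hence $\gamma_1=\pi/2$ and $R(k,1)=\pi m/2$. Theorem \ref{t:main} now accounts for the difference, noted in \cite{AGH}, between the constants $1/\E$ and $\pi/2$.

\begin{corollary}
Let $X_k\subset\bbR$ be sampling sequences with $\rho(X_k)/k\to\theta$. If $\theta<1$, then $\kappa_k(X_k)\to1$. If $1<\theta<\pi/2$, then $\log\kappa_k(X_k)$ lies between two positive multiples of $k$ for large $k$.
\end{corollary}

The second case includes equispaced points. It resembles the known instability of approximating analytic functions from equispaced values \cite{PTK}.

\begin{remark}\label{r:scalar}\upshape
The first case fails for scalar weights $Q_n(f)=\sum_{l\leq k}\mu_{n,l}|f^{(l)}(x_n)|^2$ when $\theta>0$. Let $X=2\rho\mathbb Z$ and $N=\lfloor\rho/(8\pi)\rfloor$. The function $f(x)=\sin^N(\pi x/(2\rho))\phi(x/16)$ has spectrum in $[-\frac18,\frac18]$ and vanishes to order $N$ on $X$. Define $h_l\in\rB$ by $h_l^{(l)}=\E^{7\I x/8}f^{(l)}$, so that $\|h_l\|\leq6^{-l}\|f\|$. Then \eqref{frame} implies
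\[
A\|f\|^2\leq\sum_{l\geq N}\sum_nQ_n(h_l)\leq2\cdot36^{-N}B\|f\|^2,
\]
so $B/A$ grows exponentially with $\rho$.
\end{remark}

\begin{remark}\upshape
The value $\pi/2$ is special to one dimension. Let $\omega_1,\omega_2,\omega_3\in\bbR^2$ have length $\frac12$ and sum zero. The product $\prod_j\sin(\omega_j\cdot x)$ has spectrum in $\cB$. It has triple zeros at the vertices of a tiling by equilateral triangles of height $2\pi$, whose circumradius is $4\pi/3$. Regarding it as a function on $\bbR^d$, we obtain from \eqref{null} that $\gamma_d\leq4\pi/9$ for all $d\geq2$.
\end{remark}

\section{Conclusions}

For the unit ball in fixed dimension, sampling with many derivatives has two thresholds. Every sampling sequence with $\rho<\gamma_d(k+1)$ gives a frame, where $\gamma_d>1$ is the best possible constant. The condition number, however, passes from nearly $1$ to superpolynomial in a window of width about $k^{1/3}\log^{2/3}k$ around $\rho=k$, however the points are arranged.

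Two problems are left open. The first is the value of $\gamma_d$ for $d\geq2$; in the plane we have shown only that $1<\gamma_2\leq4\pi/9$. The second is the supremum of those $\theta$ for which $\rho\leq\theta k$ gives asymptotically tight frames uniformly in $d$. By Theorems \ref{t:main}(c) and \ref{t:free}, it lies between $1/2$ and $1$.

\end{document}
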